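# SHORT BRANCH LISTS FOR CHECKING DESCENT UNDER EVERY TAIL RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Checking that an update lowers a discrete robust risk requires a bound over exponentially many retained collections of data groups. We show that, at any fixed relative accuracy, polynomially many collections suffice for all tail risks at once, and that they can be found in polynomial time. Given nonnegative losses grouped on the edges of a graph, a randomized algorithm lists matchings so that each matching is dominated, within a factor 1 − ε and at every tail level, by one listed matching. This covers deletion budgets, quotas, and row-and-column retention. It gives a polynomial-time approximation scheme for every law-invariant coherent risk and every symmetric norm of the pooled losses. The main step is an approximation scheme for matching with $d$ linear objectives in time $2^{O_\varepsilon(d)}$ times a polynomial. Earlier schemes place $d$ in the exponent of the input size. We also show that single-exponential dependence on $d$ is necessary under the exponential time hypothesis, and that the degree of the polynomial for tail risks must depend on ε unless Clique is fixed-parameter tractable.

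## 1 INTRODUCTION

A robust training rule may accept a step only if it improves the worst risk over all permitted collections of groups. Anonymous (2027) studies this test for conditional value-at-risk (CVaR). That work shares a scalar threshold among collections and calls an exact solver when its bounds are inconclusive. For row-and-column retention, the solver takes exponential time. We ask when a check has a polynomial worst-case cost. We allow risks that depend on the entire loss distribution, for which no single threshold describes a collection.

Exact evaluation already contains top-$k$ perfect matching, and hence bipartite Exact Matching (El Maalouly, 2023; Anonymous, 2027). We therefore work at a prescribed relative accuracy. Approximation schemes are available for one linear constraint or one stochastic top-$k$ sum (Doron-Arad et al., 2026; Liu, 2026), but the guarantees for mixtures of tail levels are weaker. Such a mixture is submodular in the retained groups. This gives a factor $1-1/e$ under quotas (Calinescu et al., 2011) and $1/2-\varepsilon$ for bipartite matchings (Lee et al., 2010; see also Chekuri et al., 2026). With one loss per edge, the problem is maximum priority matching, with published factors $1/\sqrt2$ (Hassin & Rubinstein, 2002) and $1/\ln4$ (Matuschke et al., 2018).

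Another approach treats each tail level as an objective. For matching with $d$ objectives on $n$ vertices, the randomized scheme of Papadimitriou & Yannakakis (2000) takes time $(n/\varepsilon)^{O(d)}$. Rounding schemes enumerate a set of large edges whose size grows with $d$ (Chekuri et al., 2011; Grandoni et al., 2014). A distribution of $N$ losses needs order $\log N$ objectives, so this approach gives quasi-polynomial time.

We remove $d$ from the exponent of the input size. A table of rounded partial sums loses accuracy at every step. Our table instead stores actual partial solutions, one for each of several shared scores. Each score measures the shortfall from a forecast of what the remaining items will contribute. A potential argument shows that forecasts with $O(\log(1/\varepsilon))$ bits per objective, on average, are enough.

The paper makes three contributions.

- We compute a polynomial list that approximately dominates every feasible collection at all tail levels simultaneously (Theorem 1). It yields descent checks for all law-invariant coherent risks (Corollary 2).
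- We approximate each of $d$ matching objectives within $1-\varepsilon$ in time $2^{O_\varepsilon(d)}$ times a polynomial. For independent choices, the factor is $(1/\varepsilon)^{O(d)}$ (Theorem 3).
- We give conditional lower bounds showing that these forms of running time are necessary (Theorem 7).

## 2 CHECKING DESCENT AT ALL TAIL LEVELS

### 2.1 Retained groups and their tails

Each edge of a graph carries a multiset of nonnegative rational losses. The graph need not be bipartite. Let $N$ be the total number of losses, and let "poly" denote a fixed polynomial in the input length. Throughout, $\varepsilon\in(0,1/2)$ is rational and vector inequalities are coordinatewise.

For a matching $M$, let $n_M(t)$ count the losses on $M$ that are at least $t$. For $q>0$, define

$$\operatorname{Top}_q(M)=\int_0^\infty\min\{q,n_M(t)\}\,dt. \tag{1}$$

This is the sum of the $q$ largest pooled losses, interpolated when $q$ is fractional. With $m$ retained losses, CVaR at tail mass $\beta$ is $\operatorname{Top}_{\beta m}/(\beta m)$.

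Following Anonymous (2027), we call a permitted collection a *branch*. All three families in that work fit this model. Row-and-column retention uses a complete bipartite graph. For a deletion budget or disjoint quotas, create one slot for each group to be retained. Join the slot to every eligible group by an edge carrying that group's losses. In each case, every branch comes from a matching and every matching extends to a branch. Extension cannot decrease (1).

### 2.2 One list for every risk

**Theorem 1 (A short list dominates all branches).** *For $\pi\in(0,1/2)$, a randomized algorithm computes a list $\mathcal L$ of matchings in time*

$$(N/\varepsilon)^{O(\varepsilon^{-3}\log(1/\varepsilon))}\,\log(1/\pi)\cdot\mathrm{poly}.$$

*With probability at least $1-\pi$, for every matching $T$ there is an $S\in\mathcal L$ with*

$$\operatorname{Top}_q(S)\ge(1-\varepsilon)\operatorname{Top}_q(T)\qquad\text{for all }q>0. \tag{2}$$

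*For a deletion budget, the exponent improves to $O(\varepsilon^{-1}\log(1/\varepsilon))$.*

The algorithm does not need to know which risk will be used. Take one of the three families with groups of equal size, so that a branch $B$ has a loss vector $\ell_B(\theta)\in\mathbb R_{\ge0}^m$ at parameters $\theta$. Let $\rho$ be permutation invariant, convex, nondecreasing, and positively homogeneous. This includes all symmetric norms and all law-invariant coherent risks. With regularizer $R$, put

$$V_\rho(\theta)=\max_B\rho(\ell_B(\theta))+R(\theta).$$

**Corollary 2 (Descent checks for every risk).** *Extend the listed matchings to branches, and let $v(\theta)$ be their largest $\rho$-value. On the event in Theorem 1, every such $\rho$ satisfies*

$$v(\theta)+R(\theta)\le V_\rho(\theta)\le\frac{v(\theta)}{1-\varepsilon}+R(\theta). \tag{3}$$

*If (3) holds at $\theta$ and at a proposed point $y$, these intervals determine the sign of $V_\rho(y)-V_\rho(\theta)$ whenever its magnitude exceeds $\frac{\varepsilon}{1-\varepsilon}(v(\theta)+v(y))$.*

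**One loss per edge.** Maximum priority matching maximizes a nonnegative combination of the values $\operatorname{Top}_q$. Theorem 1 therefore improves its factor from $1/\ln4\approx0.721$ to $1-\varepsilon$. This special case avoids the main difficulty below, which is that one group can matter at many tail levels.

## 3 SHARING SCORES ACROSS PARTIAL BRANCHES

### 3.1 Threshold counts turn tails into linear objectives

For fixed $t$, the count $n_M(t)$ is additive over edges. A geometric grid of $d=O(\varepsilon^{-1}\log(N/\varepsilon))$ thresholds approximates (1). The counts are monotone along the grid, so they have only $2^{O(d)}$ rounded patterns. Theorem 1 thus reduces to reaching a given pattern in time single-exponential in $d$. Write $a(M)=\sum_{e\in M}a(e)$.

**Theorem 3 (Many objectives in single-exponential time).** *Let each edge carry a vector $a(e)\in\mathbb Q_{\ge0}^d$, and let $b\in\mathbb Q_{\ge0}^d$.*

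1. *If some matching $T$ has $a(T)\ge b$, then with probability at least $1/2$ one finds a matching $S$ with $a(S)\ge(1-\varepsilon)b$. The time is*
$$\exp\!\big(O(d\,\varepsilon^{-2}\log(1/\varepsilon))\big)\cdot\mathrm{poly}.$$
2. *Suppose instead that a solution chooses one option at each of several positions, and each option carries a nonnegative vector. The number of chosen options from a marked set may be prescribed. The same guarantee holds in time $(1/\varepsilon)^{O(d)}\cdot\mathrm{poly}$.*

Part 2 also applies to allocating indivisible goods among $d$ agents with additive utilities.

### 3.2 Forecasts and their scores

Suppose we build a solution from $K$ items, one at a time. Rounding the partial sum at each step requires precision $\varepsilon/K$, and hence $(K/\varepsilon)^d$ states. This is too large even when $K$ is proportional to $d$.

Fix a target $b\in[0,1]^d$ and a number $\delta\le1/32$ that is a power of $1/2$. For each *level* $\lambda=0,1,\dots$, set

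$$\delta_\lambda=2^{-\lambda}\delta,\qquad u_\lambda=\delta_\lambda^4,\qquad \alpha_\lambda=12\delta-10\delta_\lambda.$$

Split $x\ge0$ into a coarse part $\mathrm{hi}_\lambda(x)=u_\lambda\lfloor x/u_\lambda\rfloor$ and a fine part $\mathrm{lo}_\lambda(x)=x-\mathrm{hi}_\lambda(x)$.

When $r$ items remain, a *forecast* for one objective is a triple $(\lambda,g,\nu)$ such that:

- $g\in[0,1]$ is a multiple of $u_\lambda$;
- either $\nu=0$, or $\nu$ is an integer power of $1+\delta_\lambda$ with $\nu\le u_\lambda$ and $\delta_\lambda\le r\nu\le1$.

It predicts a total coarse contribution $g$ and an average fine contribution $\nu$ per item. A *profile* $p$ assigns a forecast $(\lambda_j,g_j,\nu_j)$ to each objective $j$. A set $Y$ of $r$ items *supports* $p$ if, for every $j$,

$$\sum_{e\in Y}\mathrm{hi}_{\lambda_j}(a_j(e))\ge g_j,\qquad \sum_{e\in Y}\mathrm{lo}_{\lambda_j}(a_j(e))\ge r\nu_j. \tag{4}$$

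The *lag* of a partial solution $S$ in objective $j$ is

$$z_j=\big[b_j-\alpha_{\lambda_j}-g_j-\max\{r\nu_j,\delta_{\lambda_j}\}-a_j(S)\big]_+. \tag{5}$$

Its *score* is

$$\Phi_p(S)=\begin{cases}\sum_j(z_j/\delta_{\lambda_j})^2&\text{if }z_j\le\delta_{\lambda_j}\text{ for all }j,\\ +\infty&\text{otherwise.}\end{cases}$$

Call $(S,Y,p)$ *admissible* if $Y$ supports $p$ and $\Phi_p(S)$ is finite. Let $\mathcal P_r$ be the set of profiles for $r$ remaining items with $\sum_j\lambda_j\le2d$.

**Lemma 4 (Few scores suffice).** *We have $|\mathcal P_r|\le(2^{17}\delta^{-7})^d$. There is also a function $\Omega(Y,p)\ge\frac12\sum_j\lambda_j$ for which the potential $\Psi=\Phi_p(S)+\Omega(Y,p)$ has the following properties.*

1. *If $a(Y)\ge b$, then $(\varnothing,Y,p)$ is admissible for some $p$, with $\Psi\le d/2$.*
2. *If $(S,Y,p)$ is admissible and $Y\ne\varnothing$, then for each $e\in Y$ some $(S+e,Y-e,p_e)$ is admissible. The profiles can be chosen so that the average new potential is at most the old one.*
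3. *If $(S,\varnothing,p)$ is admissible, then $a_j(S)\ge b_j-12\delta$ for all $j$.*

**Why one solution per score is enough.** The term $\Omega$ depends on the unknown remainder $Y$, but not on $S$. We may therefore replace $S$ by any compatible partial solution with no larger score. Replacement never increases the potential, however often it occurs.

**Why precision stays low.** A random remaining item meets the fine forecast on average, so a squared lag grows only by a variance term. When a lag becomes large or a forecast fails, that objective moves to the next level. Resetting a squared term pays for the move. Some objectives may reach high precision, but the sum of their levels stays $O(d)$. Section A.1 gives the proof.

Squared shortfalls go back to Blackwell (1956), and random-order analyses of vector targets appear in Agrawal & Devanur (2015). Treating endangered constraints separately recalls Beck (1991). The new step is to turn these ideas into a small family of scores for a dynamic program.

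## 4 FROM SCORES TO COMPUTATION

### 4.1 Finding a small matching

We enforce disjointness by color-coding (Alon et al., 1995). Give the vertices colors from a set of size $2K$. A matching is *colorful* if its vertices have distinct colors.

> **Algorithm 1** Keeping one partial matching per score
>
> 1. Set $\mathcal S_K=\{\varnothing\}$.
> 2. For $r=K-1,\dots,0$, form all colorful matchings $S+e$ with $S\in\mathcal S_{r+1}$. For each color set and each $p\in\mathcal P_r$, put in $\mathcal S_r$ one candidate with that color set and least finite score $\Phi_p$, if one exists.
> 3. Return any $S\in\mathcal S_0$ with $a_j(S)\ge b_j-12\delta$ for all $j$.

**Proposition 5 (Small matchings).** *Algorithm 1 takes time $2^{O(K)}\delta^{-O(d)}\cdot\mathrm{poly}$. It succeeds whenever some colorful $K$-edge matching $H$ has $a(H)\ge b$.*

### 4.2 Adding the remaining edges

A feasible matching may have many edges. After normalization, however, at most $d/\delta^2$ of them contribute more than $\delta^2$ in total over all objectives. The others can be handled fractionally.

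**Lemma 6 (Rounding light edges).** *Suppose $v(e)\in\mathbb Q_{\ge0}^d$ and $\|v(e)\|_1\le\delta^2$ for every edge. Let $x$ be a rational point of the matching polytope with $\sum_ex_ev(e)\ge c$, where $c\in[0,1]^d$. In polynomial time one finds a matching $M$ with $v_j(M)\ge c_j-50\delta$ for all $j$.*

The proof combines the merging of matchings in Chekuri et al. (2011) with the rounding method of Beck & Fiala (1981).

The two parts must use different vertices. We arrange this by random separation (Cai et al., 2006). Discard objectives with $b_j=0$ and rescale the others so that $b_j=1$. Choose a power $\delta$ of $1/2$ in $(\varepsilon/140,\varepsilon/70]$.

> **Algorithm 2** Reaching all targets
>
> For each integer $0\le K\le d/\delta^2$ and each $b^H\in\{0,\delta,2\delta,\dots,1\}^d$, make $2^d(3/\delta)^{2K}$ independent trials:
>
> 1. Reserve each vertex independently with probability $\delta$.
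> 2. Color the reserved vertices uniformly with $2K$ colors. Run Algorithm 1 on their induced subgraph with target $b^H$. If $K=0$, use the empty matching.
> 3. Put $c_j=[1-b^H_j-5\delta]_+$. Find $x$ in the matching polytope of the unreserved subgraph and numbers $y_{ej}$ with
> $$0\le y_{ej}\le a_j(e)x_e,\qquad \sum_jy_{ej}\le\delta^2x_e,\qquad \sum_ey_{ej}\ge c_j. \tag{6}$$
> 4. Apply Lemma 6 with $v(e)=y_e/x_e$, taking $v(e)=0$ when $x_e=0$. Return the union of the two matchings.
>
> A trial is abandoned if step 2 or step 3 fails.

For the correct $K$ and $b^H$, each objective survives the reservation with probability at least $1/2$. These events are positively correlated, so all survive with probability at least $2^{-d}$. Section A.4 completes the argument.

## 5 WHERE THE COST IS UNAVOIDABLE

**Theorem 7 (Limits on the exponents).**

1. *Under the randomized exponential time hypothesis, Theorem 3 cannot hold with time $2^{o(d)}\cdot\mathrm{poly}$ for any fixed $\varepsilon$.*
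2. *Suppose an algorithm finds a $(1-\varepsilon)$-optimal branch for a given mixture of CVaRs under a deletion budget in time $f(\varepsilon)\cdot\mathrm{poly}$, with $f$ computable. Then Clique has a fixed-parameter algorithm, randomized if the given algorithm is.*

The second construction places logarithmically many tests at different tail levels. A group passes a test by spreading its losses at that level without changing their mean.

## 6 DISCUSSION

At a fixed relative margin, descent can be checked in polynomial time for every family considered by Anonymous (2027) and every law-invariant coherent risk. One list serves all of these risks.

The result is a complexity statement. Its constants are large, and we make no claim about practical speed. The upper bound in (3) holds with probability at least $1-\pi$, whereas a shared-threshold bound holds with certainty. We do not resolve exact evaluation for matching retention with binary-encoded losses. We also leave open a deterministic version of Theorem 1 and an extension to general matroids.

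## A FULL PROOFS

### A.1 The forecast potential: proof of Lemma 4

**Counting profiles.** At level $\lambda$ there are $\delta_\lambda^{-4}+1$ choices of $g$. There are at most $2+\ln(1/\delta_\lambda)/\ln(1+\delta_\lambda)\le\delta_\lambda^{-2}$ choices of $\nu$. This gives at most $\delta_\lambda^{-7}$ forecasts. At most $\binom{3d}{d}\le8^d$ level vectors have sum at most $2d$, and each allows at most $2^{14d}\delta^{-7d}$ profiles.

**Definition of the potential.** We treat one objective and omit its index $j$. Let its forecast be $(\lambda,g,\nu)$ and let $r=|Y|$. Abbreviate

$$\sigma=\delta_\lambda,\qquad u=\sigma^4,\qquad x_e=\mathrm{lo}_\lambda(a(e))\in[0,u).$$

If $\nu=0$, set $w=h=0$. Otherwise let $\mu=r^{-1}\sum_{e\in Y}x_e$ and set

$$w=\frac{[(1+\sigma)\nu-\mu]_+}{\sigma\nu},\qquad h=\chi(r\nu),\qquad \chi(t)=\sigma^2\Big(t+\frac8\sigma-\frac4t\Big).$$

The second inequality in (4) is equivalent to $w\le1$. For $t\in[\sigma/2,1]$,

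$$0\le\chi(t)\le\sigma^2+8\sigma\le\tfrac12. \tag{7}$$

The objective contributes $w^2+h+\lambda/2$ to $\Omega$. Its contribution to $\Psi$ at an admissible triple is therefore

$$\psi=(z/\sigma)^2+w^2+h+\lambda/2.$$

**Fresh forecasts.** For any $Y$ and $\lambda$, we construct a supported forecast with $w=0$ and

$$g+\max\{r\nu,\sigma\}\ge\min\{1,a(Y)\}-2\sigma. \tag{8}$$

Take $g=\min\{1,\sum_{e\in Y}\mathrm{hi}_\lambda(a(e))\}$ and $F=\min\{1,\sum_{e\in Y}x_e\}$. Then $g+F\ge\min\{1,a(Y)\}$.

If $F=0$, take $\nu=0$. Otherwise let $\nu^*$ be the largest integer power of $1+\sigma$ with $(1+\sigma)r\nu^*\le F$. Then $\nu^*\le u$ and

$$r\nu^*\ge F/(1+\sigma)^2\ge F-2\sigma.$$

Take $\nu=\nu^*$ if $r\nu^*\ge\sigma$, and $\nu=0$ otherwise. In both cases the forecast is valid and supported, $w=0$, and (8) holds.

**Property 1.** Use the fresh forecast at level zero. Since $\alpha_0=2\delta$ and $\min\{1,a(Y)\}\ge b$, inequality (8) gives $z=0$. By (7), $\psi\le1/2$.

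**Property 3.** A forecast supported by the empty set has $g=\nu=0$. Finite score then gives $a(S)\ge b-\alpha_\lambda-2\delta_\lambda\ge b-12\delta$.

**Property 2: a provisional step.** Draw $e$ uniformly from $Y$, and put $S'=S+e$ and $Y'=Y-e$. Keep the level and set

$$g'=[g-\mathrm{hi}_\lambda(a(e))]_+,\qquad \nu'=\begin{cases}\nu&\text{if }(r-1)\nu\ge\sigma,\\0&\text{otherwise.}\end{cases}$$

This is a valid forecast for $r-1$ items, and $Y'$ satisfies the first inequality in (4). Let $z',w',h',\psi'$ be given by the formulas above for this provisional forecast.

The maximum in (5) falls by at most $\nu$, and $g$ falls by at most $\mathrm{hi}_\lambda(a(e))$. Hence

$$z'\le[z+\nu-x_e]_+. \tag{9}$$

We claim that $\mathbb E\psi'\le\psi$. If $\nu=0$, this follows from (9). Suppose $\nu>0$. Then $r\ge\sigma/u\ge2$, and support gives $\mu\ge\nu$.

First consider the lag. The variable $X=(\nu/\mu)x_e$ satisfies $0\le X\le x_e\le u$ and has mean $\nu$. Its variance is at most $u\nu$. By (9), $z'\le|z+\nu-X|$, so

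$$\mathbb E(z'/\sigma)^2\le(z/\sigma)^2+\sigma^2\nu. \tag{10}$$

Next consider $w'$. Put $\zeta=\min\{1,(1+\sigma)\nu/\mu\}$ and $X'=\zeta x_e$. Then $(1+\sigma)\nu-\zeta\mu=\sigma\nu w$. The variable $X'$ has mean $\zeta\mu\le2\nu$ and variance at most $2u\nu$. The average fine part $\mu'$ over $Y'$ satisfies

$$\mu'\ge\zeta\mu'=\zeta\mu-\frac{X'-\zeta\mu}{r-1}.$$

Therefore

$$w'\le\Big|w+\frac{X'-\zeta\mu}{(r-1)\sigma\nu}\Big|,$$

which also holds when $\nu'=0$. Taking second moments and using $r\ge2$ gives

$$\mathbb Ew'^2\le w^2+\frac{2\sigma^2}{(r-1)^2\nu}\le w^2+4\sigma^2\Big(\frac1{(r-1)\nu}-\frac1{r\nu}\Big). \tag{11}$$

The increments in (10) and (11) sum to $\chi(r\nu)-\chi((r-1)\nu)$. Since $(r-1)\nu\ge\sigma/2$, inequality (7) gives $h'\le\chi((r-1)\nu)$ for either value of $\nu'$. The claim follows.

**Property 2: restoring admissibility.** If $z'\le\sigma$ and $w'\le1$, keep the provisional forecast. Otherwise $\psi'\ge1+\lambda/2$. In that case, replace it by the fresh forecast of $Y'$ at level $\lambda+1$.

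We show that the new lag is zero. The old triple was admissible, so (9) gives $z'\le\sigma+u\le2\sigma$. Support of the old forecast gives $a(Y')\ge g'+r\nu-u$. Thus

$$g'+\max\{(r-1)\nu',\sigma\}\le g'+r\nu+\sigma\le a(Y')+2\sigma.$$

Substitution in (5) yields $a(S')+a(Y')\ge b-\alpha_\lambda-4\sigma$. As $b\le1$ and $a(S')\ge0$, also

$$a(S')+\min\{1,a(Y')\}\ge b-\alpha_\lambda-4\sigma.$$

At level $\lambda+1$, inequality (8) loses a further $2\delta_{\lambda+1}=\sigma$. Since $\alpha_{\lambda+1}=\alpha_\lambda+5\sigma$, the new lag is zero.

The new contribution is therefore at most $1/2+(\lambda+1)/2\le\psi'$. Apply this rule to every objective, using the same $e$. The resulting triple is admissible, and its expected potential is at most $\Psi$. ∎

### A.2 The tables: proofs of Proposition 5 and Theorem 3(2)

**Proof of Proposition 5.** We maintain the following invariant as $r$ decreases. There is an admissible triple $(S,Y,p)$ with $\Psi\le d/2$, where $Y\subseteq H$ has size $r$, and $S\in\mathcal S_r$ has the color set of $H\setminus Y$.

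Property 1 starts the induction at $r=K$. Given the invariant at $r>0$, property 2 supplies an $e\in Y$ for which $(S+e,Y-e,p_e)$ is admissible with potential at most $d/2$. Its levels sum to at most $d$, so $p_e\in\mathcal P_{r-1}$.

The colors of $e$ do not occur in $S$. Hence $S+e$ is a candidate in Algorithm 1. Replace it by the stored matching for its color set and $p_e$. This preserves admissibility and does not increase the potential. At $r=0$, property 3 proves success.

Each table has at most $4^K(2^{17}\delta^{-7})^d$ entries. Levels are at most $2d$, so all forecasts and scores have bit length $2^{O(d)}\delta^{-O(1)}\cdot\mathrm{poly}$. The time bound follows. ∎

**Proof of Theorem 3(2).** Normalize the targets and choose $\delta$ as in Section 4.2. Process the positions in uniformly random order. At each step, extend every stored solution by every option at the new position. Keep one candidate of least finite score for each marked count and each $p\in\mathcal P_r$, where $r$ positions remain. Break ties by a fixed rule, so that the table depends only on the order revealed so far.

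Fix a feasible solution $T$ with $a(T)\ge b$. Follow a triple as above, where $Y$ consists of the options of $T$ at unprocessed positions and $S$ has the marked count of $T\setminus Y$. Conditional on the past, the next element of $Y$ is uniform. Apply property 2 to that element. If the new potential exceeds $d$, stop following the triple. Otherwise its levels sum to at most $2d$, and we can pass to the stored solution.

The stopped potential is a nonnegative supermartingale starting at no more than $d/2$. By Markov's inequality, it exceeds $d$ with probability at most $1/2$. Otherwise, property 3 gives a final table entry with the required marked count and $a_j\ge1-12\delta\ge1-\varepsilon$ for all $j$. The time is $\delta^{-O(d)}\cdot\mathrm{poly}$. ∎

### A.3 Light edges: proof of Lemma 6

We use the following standard fact (Beck & Fiala, 1981; Karp et al., 1987).

**Rounding fact.** *Suppose each of several blocks has a probability distribution on finitely many nonnegative vectors of $\ell_1$-norm at most $\tau$. In polynomial time one can choose a vector from each block so that every coordinate of the sum is within $2\tau$ of its mean.*

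To see this, introduce a variable in $[0,1]$ for each vector. Require each block's variables to sum to one and each coordinate to equal its mean. Take a vertex of this polytope and fix its integral variables. Suppose $f>0$ variables remain fractional. They meet at most $f/2$ blocks, so at least $f/2$ coordinate equations are still imposed. Their vectors have total $\ell_1$-norm at most $f\tau$. Some imposed equation therefore has coefficients summing to at most $2\tau$ on the fractional variables. Drop it and repeat. That coordinate can later change by at most $2\tau$.

We also use polynomial-time linear programming over the matching polytope with additional explicit variables and constraints. Its rational points can be decomposed in polynomial time into at most $|E|+1$ matchings, where $E$ is the edge set (Grötschel et al., 1988).

**An initial family.** Write $x=\sum_i\gamma_i\mathbf 1_{M_i}$ in this way. Let $n_0$ be the least power of two that is at least $(|E|+1)^2$. Take $\lfloor\gamma_in_0\rfloor$ copies of $M_i$, and add empty matchings until there are $n_0$ in total. Each $v_j(M_i)$ is at most $|E|\delta^2$. The family's average in coordinate $j$ is therefore at least $c_j-\delta^2$.

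**Halving the family.** Suppose $2n$ matchings have average at least $c'$, where every $c'_j\le1$. Pair them and put $L=\lceil\sqrt n/\delta\rceil\le2\sqrt n/\delta$.

The symmetric difference of each pair consists of alternating paths and cycles. Divide each into consecutive runs of $L$ edges and a remainder of fewer than $L$ edges. Delete one edge from every full run. Choose all deletions together by the rounding fact, with the runs as blocks, uniform distributions, and vectors $v(e)/(2n)$. In the mean, each coordinate loses at most a $1/L$ fraction. The new average is thus at least

$$c'_j-\frac1L-\frac{\delta^2}{n}.$$

Every remaining component of a symmetric difference has fewer than $3L$ edges. Merge each pair by keeping its common edges and one of the two sides of each component. The result is a matching. Fair choices of sides preserve the average in expectation. Apply the rounding fact to all components together, with vectors $v(\text{side})/n$. The error is at most $6L\delta^2/n$.

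One halving therefore loses at most

$$\frac1L+\frac{\delta^2}{n}+\frac{6L\delta^2}{n}\le\frac{14\delta}{\sqrt n}.$$

Summing over $n=1,2,4,\dots$ gives less than $48\delta$. With the initial loss $\delta^2$, the total is below $50\delta$. ∎

### A.4 Combining the parts: proof of Theorem 3(1)

**Any output is correct.** The two matchings use disjoint vertex sets. By (6), the vectors in step 4 satisfy $v(e)\le a(e)$ and the hypotheses of Lemma 6. Their union has $j$th coordinate at least

$$b^H_j-12\delta+c_j-50\delta\ge1-67\delta\ge1-\varepsilon.$$

For $K=0$, as in the last step of Algorithm 1, the empty matching is accepted only if it meets the bound $b^H_j-12\delta$ for every $j$.

**The relevant guess.** Let $T$ satisfy $a_j(T)\ge1$ for all $j$. For $e\in T$, put $\hat a_j(e)=a_j(e)/a_j(T)$. Then $\hat a(e)\le a(e)$ and $\hat a_j(T)=1$. Define

$$H=\{e\in T:\|\hat a(e)\|_1>\delta^2\}.$$

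The total $\ell_1$-norm over $T$ is $d$, so $|H|\le d/\delta^2$. Consider the trials with $K=|H|$ and with $b^H$ equal to $\hat a(H)$ rounded down to multiples of $\delta$. Then

$$\hat a_j(T\setminus H)\ge1-b^H_j-\delta. \tag{12}$$

**Success of one trial.** All $2K$ vertices of $H$ are reserved and receive distinct colors with probability

$$\delta^{2K}\frac{(2K)!}{(2K)^{2K}}\ge(\delta/3)^{2K},$$

read as one when $K=0$. Condition on this event. Proposition 5 shows that step 2 succeeds.

The vertices of $T\setminus H$ are still reserved independently. Let $Z_j$ be the total $\hat a_j$-value of the edges of $T\setminus H$ with a reserved endpoint. Then $\mathbb EZ_j\le2\delta$, so $\Pr(Z_j\le4\delta)\ge1/2$.

Each event $\{Z_j\le4\delta\}$ is decreasing in the reserved set. Under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities (Harris, 1960). All $d$ events thus hold with probability at least $2^{-d}$.

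In that case, let $x$ indicate the edges of $T\setminus H$ with no reserved endpoint. Put $y_{ej}=\hat a_j(e)$ on those edges and zero elsewhere. By (12), this solves (6).

A trial succeeds with probability at least $2^{-d}(\delta/3)^{2K}$. The repetitions give probability at least $1-\exp(-1)>1/2$. Since $K\le d/\delta^2$, all guesses and trials take time $\exp(O(d\delta^{-2}\log(1/\delta)))\cdot\mathrm{poly}$. ∎

### A.5 The list: proofs of Theorem 1 and Corollary 2

**Construction.** Put $\xi=\varepsilon/4$ and $d=\lceil\xi^{-1}\ln(N/\xi)\rceil$. For each positive loss value $\Lambda$, set $t_j=(1-\xi)^j\Lambda$ for $0\le j\le d$. Then $t_d\le\xi\Lambda/N$. For $1\le j\le d$, let $a_j(e)$ count the losses on $e$ that are at least $t_j$.

Enumerate the nondecreasing sequences $b_1,\dots,b_d$ whose entries lie in $[1,N]$ and are powers of $(1-\xi)^{-1}$. There are at most $d+1$ possible entries, and hence at most $\binom{2d}{d}\le4^d$ sequences.

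For each $\Lambda$ and $b$, run Theorem 3(1) with accuracy $\xi$, repeating it $\lceil\log_2(N4^d/\pi)\rceil$ times. List all outputs and the empty matching. With probability at least $1-\pi$, every feasible target is reached within a factor $1-\xi$. Substituting $d$ gives the stated time.

For a deletion budget, use Theorem 3(2) instead. Each group is a position with a marked option "retain" and a zero option "delete".

**Domination.** Fix $T$, with largest loss $\Lambda$. If $T$ has no positive loss, (2) is trivial. Otherwise $1\le a_1(T)\le\dots\le a_d(T)\le N$. Rounding these counts down gives a feasible enumerated target. Some listed $S$ therefore satisfies $a(S)\ge(1-\xi)^2a(T)$.

For $t\in(t_j,t_{j-1}]$ we have $(1-\xi)t\le t_j$, and so

$$n_S((1-\xi)t)\ge a_j(S)\ge(1-\xi)^2n_T(t).$$

Changing variables in (1) gives

$$\operatorname{Top}_q(S)\ge(1-\xi)^3\int_{t_d}^{\Lambda}\min\{q,n_T(t)\}\,dt.$$

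The omitted integral over $[0,t_d]$ is at most

$$\min\{q,N\}\,t_d\le\xi\min\{q,1\}\Lambda\le\xi\operatorname{Top}_q(T).$$

Hence $\operatorname{Top}_q(S)\ge(1-\xi)^4\operatorname{Top}_q(T)$, which implies (2). ∎

**Proof of Corollary 2.** The lower bound holds because listed branches are feasible. For the upper bound, let $T$ maximize $\rho$, and let $S$ be an extended listed branch satisfying (2).

If, for every $q\le m$, the $q$ largest entries of $x\in\mathbb R^m$ sum to at most those of $x'$, then $x$ lies coordinatewise below a convex combination of permutations of $x'$ (Marshall et al., 2011). Apply this to $x=(1-\varepsilon)\ell_T$ and $x'=\ell_S$. The four properties of $\rho$ give $(1-\varepsilon)\rho(\ell_T)\le\rho(\ell_S)$, proving (3).

The interval in (3) has width $\varepsilon v(\theta)/(1-\varepsilon)$. If two true values differ by more than the sum of the widths, their intervals are disjoint. ∎

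### A.6 Lower bounds: proof of Theorem 7

**Part 1.** Take a 3-CNF formula with $d$ clauses. For each variable, create a separate two-edge path whose edges represent its two literals. Let $a_j(e)=1$ if literal $e$ occurs in clause $j$, and zero otherwise. Set every target to one. A matching reaches $1-\varepsilon$ in all coordinates exactly when its literals satisfy the formula. This is also an instance of independent choices. A $2^{o(d)}\cdot\mathrm{poly}$ algorithm would contradict the hypothesis, by the sparsification lemma (Impagliazzo et al., 2001).

**Part 2: tests.** We use the standard multicolored form of Clique. The input has $n$ vertices in $\kappa\ge3$ classes, with edges only between classes. We seek a clique with one vertex in each class.

Assign the vertices binary words of length $L=\lceil6\log_2n\rceil$ at pairwise distance at least $L/4$. Greedy selection does this in polynomial time, since a Hamming ball of radius $L/4$ has at most $2^{0.82L}$ words.

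The groups are the edges, and $k=\binom\kappa2$ groups are retained. For each position $p\in\{1,\dots,L\}$, create two kinds of tests.

- For each pair of classes, one test is passed by all edges between those classes.
- For each class $i$, two other classes $j<j'$, and a bit $\omega$, there is one test. An edge between classes $i,j$ passes it if its class-$i$ endpoint has $p$th bit $\omega$. An edge between classes $i,j'$ passes it if that bit is $1-\omega$.

There are $W\le\kappa^3$ tests per position. A branch passes a test if one of its groups does.

The edges of a clique pass every test. Any other branch either misses a pair of classes, or has one edge per pair and uses two vertices of some class. In the first case it fails at least $L$ tests. In the second it fails a test at every position where the two words differ. It therefore fails at least $L/4$ tests.

**Part 2: losses.** Number the tests at position $p$ by $i=1,\dots,W$, and set

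$$\Delta_p=\frac{2^{-p}}{3W},\qquad t_{p,i}=2^{-p}+(3i-2)\Delta_p.$$

The bands $[t_{p,i}-\Delta_p,\,t_{p,i}+\Delta_p]$ are pairwise disjoint, and those at position $p$ lie in $[2^{-p},2^{1-p})$.

Every group has $2\cdot4^p$ losses in band $(p,i)$. If it passes that test, half lie at each endpoint. Otherwise all lie at the center. The groups have a common size $O(\kappa^3n^{12})$. The number and the sum of retained losses in each band do not depend on the branch.

Let $q_{p,i}$ be $4^p$ plus the number of retained losses in higher bands. For a constant $A_{p,i}$,

$$\operatorname{Top}_{q_{p,i}}(B)=A_{p,i}+4^p\Delta_p\,\mathbf 1\{B\text{ passes }(p,i)\}.$$

This value is at most $kW\sum_{p'\le p}2\cdot4^{p'}2^{1-p'}\le8kW2^p$. Define

$$\rho=\sum_{p,i}2^{-p}\operatorname{Top}_{q_{p,i}},$$

which is a positive multiple of a mixture of CVaRs. Each passed test adds $1/(3W)$ to $\rho$, and $\rho\le8kW^2L$.

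If a clique exists, every branch that is not a clique falls short of the optimum by at least $L/(12W)$. The relative gap is at least $1/(96kW^3)\ge1/(48\kappa^{11})$. At $\varepsilon=1/(100\kappa^{11})$, the assumed algorithm must return a clique whenever one exists. Its time is a computable function of $\kappa$ times a fixed polynomial in $n$. ∎
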